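# Nearly Tight Lower Bounds on Two-Sided Case Splitting in Symbolic Variable Elimination for Disjoint Bilinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeong, Sanner and Kumar reduce a disjointly constrained bilinear program (DBLP) to a mixed-integer linear program (MILP) by symbolic variable elimination (SVE), with the aim of avoiding vertex enumeration. We count the cases that their procedure creates in explicit case form. We assume that $d$ continuous variables are eliminated in a fixed order, that empty cases are pruned, and that cases are not merged. If the eliminated polytope is in general position and has $V$ nondegenerate vertices, every order creates $\Omega\big(V(2/\pi^2)^d(d!)^2/d^6\big)$ cases. For every simplex in general position, this is tight up to a polynomial in $d$. For every $m>d$, we also construct a polytope with at most $m$ facets on which every order creates $m^{(2-o(1))d}$ cases as $d\to\infty$, uniformly in $m$. The constant 2 is optimal. Both results also determine the size of vertical decompositions of convex polytopes, to the same accuracy. By contrast, one-sided splitting with merging ends with at most one case per vertex.

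**Keywords:** Bilinear programming · Symbolic variable elimination · Vertical decomposition

## 1 Introduction

We consider a DBLP in the form

$$\min_{\mathbf x\in\mathcal X} g(\mathbf x),\qquad g(\mathbf x):=\min_{\mathbf y\in\mathcal Y} f(\mathbf x,\mathbf y), \tag{1}$$

where $f$ is $\mathbf x^\top Q\mathbf y$ plus linear terms and $\mathcal X\neq\emptyset$. The set $\mathcal Y\subset\mathbb R^d$ is a full-dimensional polytope with at most $m$ facets. We write $V(\mathcal Y)$ for its number of vertices. A vertex is *simple*, or nondegenerate, if it lies on exactly $d$ facets.

Listing the vertices gives a closed form for $g$ with at most $2m^{\lfloor d/2\rfloor}$ linear terms [7]. Jeong, Sanner and Kumar [5] instead minimize out one variable at a time. Each step splits a case according to the tightest upper bound, the tightest lower bound, and the sign of a linear function of $\mathbf x$. They prove that this ends in a MILP, but give no bound on the number of cases.

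On the $\mathbf y$ side, this recursion is the *vertical decomposition* of Chazelle et al. [3]. For an arrangement of $m$ hyperplanes in fixed dimension $d\ge4$, its size is at most about $m^{2d-4}$ [6]. Ezra et al. [4, Theorem 4.6] made the dependence on the dimension explicit, proving $O(4^dm^{2d}/d^{7/2})$ for $m\geq 2d$. The best published lower bound we know is the $\Omega(m^d)$ given by the number of cells in fixed dimension. The exponent $2d-4$ has been suspected to be far from optimal [1].

In this work, we show that the exponent $2d$ is asymptotically correct, even for one convex polytope and however $m$ compares with $d$. Let $N(\mathcal Y)$ be the number of terminal cases on the $\mathbf y$ side (Section 3), and put

$$W_d:=(2/\pi^2)^d\,(d!)^2 .$$

- **Generic instances (Proposition 1).** A polytope in general position with $V$ simple vertices has $N=\Omega(VW_d/d^6)$ for every fixed order. A simplex in general position has $N=O(d^5W_d)$.
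- **Worst-case instances (Proposition 2).** For all large $d$ and all $m>d$, some polytope has $N\ge m^{(2-O(\log\log d/\log d))d}$ for every fixed order. Every polytope has $N\le(m/2)^{2d}$.
- **The possible improvement (Proposition 3).** One-sided splitting with merging ends with at most $V(\mathcal Y)$ cases. In general no case form of $g$ has fewer.

The lower bounds concern the explicit procedure in the proof of [5, Proposition 1]. They do not bound the decision diagrams (XADDs) used in its implementation, which can merge cases, or other MILP formulations of (1).

## 2 Eliminating a Tetrahedron: A Worked Example

*Example 1.* Let $s=y_2+2y_3$ and $t=2y_2-y_3$, and consider the tetrahedron

$$\mathcal Y=\{\mathbf y:\ y_1\le 1-s,\ \ y_1\le 1+s,\ \ y_1\ge t,\ \ y_1\ge -t\}.$$

There are two upper and two lower bounds on $y_1$. The pair $(1-s,\,t)$ is tightest on the triangle $s\ge0,\ t\ge0,\ s+t\le1$, that is,

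$$y_2\ge-2y_3,\qquad y_2\ge y_3/2,\qquad 3y_2+y_3\le1 .$$

Eliminating $y_2$ splits this triangle into the cases $y_3\in[-1/5,0]$ and $y_3\in[0,2/5]$. The other three pairs also give two cases each, so four vertices produce eight cases.

Every pair of bounds survived, and every pair left another simplex. In dimension $d$, a step can therefore multiply the number of cases by about $d^2/4$. This requires upper and lower bounds to stay balanced in number. Section 4 shows that general position forces enough balance.

## 3 Elimination Trees

### 3.1 Tree Representation

Fix an order of the variables, say $y_1,\dots,y_d$. A facet of a full-dimensional polytope $R$ is *upper* or *lower* if it bounds the next variable from above or below. Project an upper and a lower facet along that variable and intersect the projections. If the intersection is full-dimensional, it is a *child* of $R$. An interval has one child, a point.

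Starting at $\mathcal Y$ gives the *elimination tree*. We define $N(\mathcal Y)$ as its number of leaves.

The children are the $\mathbf y$-conditions formed in [5, Proposition 1] when each bound is given one partition and conditions with empty interior are discarded. That procedure also splits on a sign that depends on $\mathbf x$. Every $\mathbf x$ satisfies one sign at each step, so the procedure has at least $N(\mathcal Y)$ terminal cases.

A path to a leaf specifies affine bounds $L_i\le y_i\le U_i$, each depending on later variables only. These bounds define a *prism* with at most $2^d$ vertices. The prisms lie in $\mathcal Y$, cover it, and form its vertical decomposition. Every vertex of a polytope is a vertex of one of its prisms, so

$$N(R)\ge V(R)/2^{\dim R}. \tag{2}$$

A node of depth $i$ is naturally a subset of $\mathbb R^d$ modulo the first $i$ eliminated axes. Hence $N$ depends only on the polytope and the chain of subspaces spanned by those axes.

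### 3.2 Basic Operations on Constraint Lists

We describe a region by a *list* of affine functions, its *entries*, each required to be nonpositive. One step *picks* an entry with positive coefficient on $y_1$ and an entry with negative coefficient. They give bounds $y_1\le U$ and $y_1\ge L$. Any affine function $\kappa y_1+h'$, with $h'$ free of $y_1$, is then *reduced* to

$$\max(\kappa,0)\,U+\min(\kappa,0)\,L+h'. \tag{3}$$

The new list consists of the reduced unpicked entries and the *gap* $L-U$. It describes the set where $U$ and $L$ are the tightest bounds.

A picked entry would reduce to zero. Also, reduction commutes with multiplication by nonnegative constants and with addition of functions of the remaining variables.

Lists never grow, so a node has at most $m^2/4$ children. As in the counting argument of [4], this gives

$$N(\mathcal Y)\le (m/2)^{2d}. \tag{4}$$

A *selection* of length $k$ is a sequence of $k$ steps. It is *strict at* $\mathbf z$ if all entries of its final list are negative when the remaining variables equal $\mathbf z$. It is *strict* if such a $\mathbf z$ exists.

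**Lemma 1.** *(a) If a list describes a polytope, then $N$ is at least the number of its strict selections of any given length. (b) A strict selection stays strict under small perturbations of the list.*

*Proof.* (a) Suppose a point satisfies the list after a step strictly. Extending it by any $y_1\in(L,U)$ satisfies the preceding list strictly. All regions along a strict selection are therefore full-dimensional, so they are nodes.

An unpicked upper bound $U'$ reduces to a positive multiple of $U-U'$. This is negative somewhere, so $U'\ne U$. The same holds for lower bounds. Distinct strict selections thus reach distinct nodes, and every node has a leaf below it.

(b) The picked coefficients keep their signs, and (3) is continuous in all coefficients, including at $\kappa=0$. ∎

**Lemma 2.** *Consider $p\ge1$ upper and $q\ge1$ lower bounds on $y_1$. Suppose that, for every picked pair, the other $p+q-2$ entries reduce to functions with nonzero coefficient on $y_2$. Then the pairs can be indexed by $0\le i<p$ and $0\le j<q$ so that pair $(i,j)$ turns exactly $i+j$ of those entries into upper bounds on $y_2$.*

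*Proof.* Up to positive factors, picking $(U_i,L_j)$ leaves the entries $U_i-U_{i'}$ and $L_{j'}-L_j$. By hypothesis, the $U$'s have distinct slopes in $y_2$, and so do the $L$'s. Number the $U$'s by increasing slope and the $L$'s by decreasing slope. The positive coefficients are those with $i'<i$ or $j'<j$. ∎

## 4 Symbolic Elimination of Generic DBLPs

We say that $\mathcal Y$ is in *general position* if the following hold.

- **(G1)** For every order, no facet inequality of a node has a zero coefficient on a remaining variable.
- **(G2)** Distinct vertices of $\mathcal Y$ differ in every coordinate.
- **(G3)** An axis-parallel line through a vertex meets no $(d-2)$-face at another point.

For any full-dimensional polytope $P$, the polytope $\{\mathbf y:M\mathbf y\in P\}$ is in general position for almost every matrix $M$. Indeed, the nodes of a given depth depend only on the columns of $M$ already eliminated. Thus (G1) asks each other column to avoid finitely many hyperplanes. Condition (G3) does the same, and (G2) excludes a proper algebraic set.

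The constant $2/\pi^2$ comes from the weights

$$\varphi_\nu(p):=\sin(\pi p/\nu),\qquad 0\le p\le\nu .$$

In the next lemma, $\chi_{ij}$ records whether the gap becomes an upper bound.

**Lemma 3.** *Let $p,q\ge1$, $\nu=p+q\ge3$ and $\chi_{ij}\in\{0,1\}$. Then*

$$a_\nu\,\varphi_\nu(p)\le\sum_{i<p}\sum_{j<q}\varphi_{\nu-1}(i+j+\chi_{ij})\le b_\nu\,\varphi_\nu(p),$$

*where $a_\nu,b_\nu$ depend only on $\nu$, we have $a_\nu>0$ for $\nu\ge5$, and*

$$a_\nu=\frac{2\nu^2}{\pi^2}\Big(1-\frac{2+\pi^2/4}{\nu}+O(\nu^{-2})\Big),\qquad b_\nu=\frac{2\nu^2}{\pi^2}\Big(1+\frac{\pi^2/4}{\nu}+O(\nu^{-2})\Big).$$

*Proof.* Put $\theta=\pi/(\nu-1)$. Summing two geometric series gives

$$\sum_{i<p}\sum_{j<q}\sin\big(\theta(i+j+\tfrac12)\big)=\frac{\sin(p\theta/2)\sin(q\theta/2)}{\sin^2(\theta/2)} .$$

We have $\varphi_\nu(p)=2\sin\frac{\pi p}{2\nu}\sin\frac{\pi q}{2\nu}$. Since sine is increasing and concave on $[0,\pi/2]$,

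$$\sin\tfrac{\pi p}{2\nu}\le\sin\tfrac{p\theta}2\le\tfrac{\nu}{\nu-1}\sin\tfrac{\pi p}{2\nu},$$

and likewise for $q$. Replacing each $\frac12$ by $\chi_{ij}$ changes the sum by at most $pq\,\theta/2$. Because $\sin\pi x\ge\pi x(1-x)$ on $[0,1]$, this change is at most $\frac{\nu^2}{2(\nu-1)}\varphi_\nu(p)$. We may therefore take

$$a_\nu=\frac{2(\nu-1)^2}{\pi^2}-\frac{\nu^2}{2(\nu-1)},\qquad b_\nu=\frac{\nu^2}{2(\nu-1)^2\sin^2(\theta/2)}+\frac{\nu^2}{2(\nu-1)} .$$

The expansions follow, and $4(\nu-1)^3>\pi^2\nu^2$ for $\nu\ge5$. ∎

**Proposition 1 (Generic instances).** *Let $\mathcal Y\subset\mathbb R^d$ be in general position and have $V$ simple vertices. For every fixed order,*

$$N(\mathcal Y)=\Omega(V\,W_d/d^6).$$

*If $\mathcal Y$ is a simplex, then also $N(\mathcal Y)=O(d^5W_d)$. The implied constants are absolute.*

*Proof.* By (2) and (4), we may assume $d\ge5$. Describe each node by its facets. We follow each simple vertex of $\mathcal Y$ down the tree by *marking* simple vertices of nodes. A mark on a $k$-dimensional node has weight $\varphi_k(p)$ if it lies on $p$ upper facets.

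*Passing a mark down.* Let $\mathbf v$ be a mark with $1\le p\le k-1$, and let $\mathbf v'$ be its projection. Pick any upper and any lower facet through $\mathbf v$. At $\mathbf v'$, both bounds equal the eliminated coordinate of $\mathbf v$. Hence the entries that are negative at $\mathbf v$ reduce to entries that are negative at $\mathbf v'$.

The $k$ entries through $\mathbf v$ leave $k-1$ entries that vanish at $\mathbf v'$, counting the gap. These are linearly independent, because together with one picked entry they span the original $k$. So the pair yields a child with $\mathbf v'$ as a simple vertex, and we mark it.

By (G1), Lemma 2 applies to the entries through $\mathbf v$. By Lemma 3, the new marks have total weight at least $a_k\varphi_k(p)$. Below the root, we discard marks with $p\in\{0,k\}$, which have weight zero.

*The first step.* If a simple vertex $\mathbf v$ of $\mathcal Y$ lies on both upper and lower facets, the first step gives weight at least $a_d\sin(\pi/d)=\Omega(d)$.

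Otherwise, suppose by symmetry that all $d$ facets through $\mathbf v$ are upper. The downward ray from $\mathbf v$ leaves $\mathcal Y$ at another point, which lies on exactly one facet by (G3). Pair that facet with each of the $d$ upper facets. In each resulting list, the $d-1$ differences of these upper bounds are independent and vanish at $\mathbf v'$, and all other entries are negative there. We thus obtain $d$ marks. Ordering by slope as in Lemma 2 shows that their total weight is $\sum_{i=0}^{d-1}\varphi_{d-1}(i)=\Omega(d)$.

*Counting.* Since $2+\pi^2/4<5$, each simple vertex puts total weight at least

$$\Omega(d)\prod_{\nu=5}^{d-1}a_\nu=\Omega(d\cdot W_{d-1}/d^{5})=\Omega(W_d/d^6)$$

on the 4-dimensional nodes. Each mark has weight at most 1. A vertex of $\mathcal Y$ marks a node at most once, and by (G2) different vertices mark different points. Applying (2) to these nodes proves the lower bound.

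*Simplices.* In a simplex of dimension $k\ge2$, any two facets share a simple vertex, so every upper–lower pair yields a child. That child is a $(k-1)$-polytope described by $k$ entries. It is therefore a simplex, and all its entries are facets.

Give a simplex with $\nu$ facets, $p$ of them upper, the weight $\varphi_\nu(p)$. By Lemmas 2 and 3, its children have total weight at most $b_\nu\varphi_\nu(p)$. An interval has weight 1 and one leaf. Since $\pi^2/4<3$,

$$N(\mathcal Y)\le\prod_{\nu=3}^{d+1}b_\nu=O(d^3W_{d+1})=O(d^5W_d).\qquad∎$$

## 5 Symbolic Elimination of Worst-Case DBLPs

Proposition 1 matches (4) up to $2^{O(d)}$ when $m=O(d)$. For larger $m$, we need to gain almost $(m/d)^{2d}$ while keeping almost all of the factor $d^{2d}$. Section 5.1 builds a list whose entries can all be picked, in many different orders. Section 5.2 replaces each entry by $n$ alternatives that can be chosen independently.

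### 5.1 Selections That Pick Every Constraint

**Lemma 4.** *For every $r\ge1$, there is a matrix $A\in\mathbb R^{2r\times r}$ for which the list $A\mathbf y-\mathbf b$ has at least $(2r)!/6^r$ selections of length $r$ that pick all $2r$ rows. Here the $\mathbf b$ variables are not eliminated.*

*Proof.* We count selections that never pick a gap. Give the first column $r$ positive and $r$ negative entries, and choose the later columns in turn. The coefficient of a reduced row on the next variable is a nonzero linear form in the next column. There are finitely many such forms, so we can make them all nonzero. Lemma 2 then applies at every step before the last.

Suppose $\nu\ge4$ rows remain, $p\ge1$ upper and $q\ge1$ lower. Give this state the weight $pq$. Its successors have total weight

$$\sum_{i<p}\sum_{j<q}(i+j)(\nu-2-i-j)=pq\Big[\frac{(\nu-2)^2}{4}-\frac{p^2+q^2-2}{12}\Big]\ge pq\,\frac{(\nu-2)(\nu-3)}6 ,$$

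where we used $p^2+q^2-2\le\nu(\nu-2)$. States with $pq=0$ are discarded. At $\nu=2$, the weight equals the number of ways to finish. The count is thus at least $r^2(2r-2)!/6^{r-1}\ge(2r)!/6^r$. ∎

Let $S$ be this set of selections. They may be strict at very different values of $\mathbf b$. We next chain copies of the list so that one set of $2r$ remaining variables serves all the copies.

**Lemma 5.** *For all $r,\lambda\ge1$, there is a list of $2r\lambda$ entries in $r\lambda+2r$ variables with $|S|^\lambda$ strict selections of length $r\lambda$, each of which picks every entry of the list.*

*Proof.* Fix $s\in S$. The slopes of its bounds $U_t,L_t$ do not depend on $\mathbf b$. Their $2r$ constant terms are an invertible triangular function of $\mathbf b$: a picked row involves its own $b_i$, and otherwise only those of rows picked earlier.

Let $\mathbf c^+$ solve $y_t=U_t$ for all $t$, and let $\mathbf c^-$ solve $y_t=L_t$ for all $t$. Then $\mathbf b\mapsto\mathbf c=(\mathbf c^+,\mathbf c^-)$ is a linear bijection. Denote its inverse by $\mathbf b_s$.

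*A common reference.* Put $\mathbf c_0^\pm=\pm(\Gamma^r,\Gamma^{r-1},\dots,\Gamma)$. At $\mathbf b_s(\mathbf c_0)$, the constant terms of $U_t$ and $L_t$ are $\pm\Gamma^{r+1-t}+O(\Gamma^{r-t})$. So the $t$-th gap finally reduces to $-2\Gamma^{r+1-t}+O(\Gamma^{r-t})$. For large $\Gamma$, there is therefore a compact neighborhood $B$ of $\mathbf c_0$ such that every $s\in S$ is strict at $\mathbf b_s(\mathbf c)$ for all $\mathbf c\in B$.

*Reading the corners.* Consider linear forms $\ell(\mathbf y)$ such that, for every $s\in S$, reducing $\ell$ meets a positive coefficient at each step and reducing $-\ell$ meets a negative one. These forms make up an open set. It contains every form whose coefficients are positive and increase fast enough, so it contains a basis $\ell_1,\dots,\ell_r$.

Let $\Phi(\mathbf y)$ be the vector of the $2r$ functions $\ell_i(\mathbf y-\mathbf c_0^+)$ and $-\ell_i(\mathbf y-\mathbf c_0^-)$. They reduce to $\ell_i(\mathbf c^+-\mathbf c_0^+)$ and $-\ell_i(\mathbf c^--\mathbf c_0^-)$. Thus $\Phi$ reduces to $\Psi(\mathbf c-\mathbf c_0)$, for an invertible matrix $\Psi$ independent of $s$.

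*The chain.* Take the entries

$$A\mathbf y^1-\mathbf z,\qquad A\mathbf y^j+K\Phi(\mathbf y^{j-1})\quad(2\le j\le\lambda),$$

and eliminate $\mathbf y^1,\dots,\mathbf y^\lambda$ in order. Given $(s_1,\dots,s_\lambda)\in S^\lambda$, define

$$\mathbf c^\lambda=\mathbf c_0,\qquad \mathbf c^{j-1}=\mathbf c_0-K^{-1}\Psi^{-1}\mathbf b_{s_j}(\mathbf c^j),\qquad \mathbf z=\mathbf b_{s_1}(\mathbf c^1).$$

As $B$ is compact and $S$ is finite, one large $K$ ensures that every $\mathbf c^j$ lies in $B$. Apply $s_j$ in block $j$. By induction, at this $\mathbf z$, block $j$ has been reduced to $A\mathbf y^j-\mathbf b_{s_j}(\mathbf c^j)$ when its turn comes. So all its rows are picked and all its gaps end negative. ∎

### 5.2 Independent Alternatives for Every Constraint

The next construction reads successive digits of a real number, in the spirit of deformed products [2]. The chosen alternative encodes its digit in its slope along an auxiliary variable $w_t\in[-1,1]$. The next block records the value of this bound at $w_t=-1$. Later blocks compare that record with the value at $w_t=1$ and so recover the digit.

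**Lemma 6.** *For all $r,\lambda,n\ge1$, there is a list of $2\lambda^2rn+2\lambda$ entries in $r(\lambda^2+6\lambda)+\lambda$ variables with at least $(rn/4)^{2\lambda^2r}$ strict selections of a common length.*

*Proof.* *The list.* Take $\lambda$ copies of the functions of Lemma 5 on disjoint variables. Write those of copy $t$ as $e_t^\alpha(\mathbf y^t,\mathbf z^t)$, where $1\le\alpha\le2r\lambda$, $\mathbf y^t\in\mathbb R^{r\lambda}$ and $\mathbf z^t\in\mathbb R^{2r}$. Add variables $w_1,\dots,w_\lambda$, and two variables $\sigma_1^\alpha,\sigma_2^\alpha$ for each $\alpha$. We eliminate

$$\mathbf y^1,w_1,\ \mathbf y^2,w_2,\ \dots,\ \mathbf y^\lambda,w_\lambda .$$

The following definitions are made separately for each $\alpha$, which we suppress. For a small $\varepsilon>0$, put $\gamma_t=\varepsilon^{2t+1}$ and define the affine functions

$$\sigma_{t+2}=4n\Big(\sigma_t+\frac{e_t+e_{t+1}}{2\gamma_t}\Big). \tag{5}$$

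The list consists of the entries $\pm w_t-1$ and, for $1\le t\le\lambda$ and $1\le a\le n$,

$$h_{t,a}=e_t+e_{t-1}+\varepsilon^{2t}\Big(a\sigma_t-\frac{a^2}2\Big)+\gamma_t\,a\,w_t-(w_{t-1}+1)+\sum_{u\le t-2}(w_u-1). \tag{6}$$

For $t=1$, omit $e_{t-1}$ and $-(w_{t-1}+1)$. The numbers of entries and variables are as stated. In this proof, constants in $O(\cdot)$ may depend on everything except $\varepsilon$.

*The selections.* For each $t$, choose a selection from Lemma 5, and fix $\mathbf z^t$ where it is strict. For each $\alpha$ and $t$, choose any digit $a_t\in\{1,\dots,n\}$. In block $t$, follow the chosen selection, picking $h_{t,a_t}$ in place of $e_t$. For $w_t$, pick $\pm w_t-1$.

Define $\xi_t=0$ for $t>\lambda$, and $\xi_t=a_t+\xi_{t+2}/(4n)$ otherwise. Downward induction gives $\xi_t\in[a_t,a_t+\frac13]$ for $t\le\lambda$. Fix $\sigma_1=\xi_1$ and $\sigma_2=\xi_2$.

*Claim.* When block $t$ is reached, $h_{t,a}$ has been reduced to

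$$e_t+\beta_{t-1}+\gamma_{t-1}a_{t-1}+\varepsilon^{2t}\Big(a\hat\sigma_t-\frac{a^2}2\Big)+\gamma_t\,a\,w_t,\qquad \hat\sigma_t=\xi_t+O(\varepsilon). \tag{7}$$

Here $\hat\sigma_t$ is a constant independent of $a$, and $\beta_0=a_0=0$. The constant $\beta_t$ is defined by writing (7), for $a=a_t$, as $e_t-\beta_t+\gamma_ta_tw_t$. Consequently,

$$\beta_t=-\beta_{t-1}-\gamma_{t-1}a_{t-1}+O(\varepsilon^{2t}),\qquad \beta_t=O(\varepsilon^2). \tag{8}$$

We prove the claim by induction. It is immediate for $t=1$, so assume it for all $u<t$. The entries picked in block $u$ have the same $\mathbf y^u$-coefficients as in Lemma 5, so the steps are legal. Each picked entry reduces to zero. Hence eliminating $\mathbf y^u$ replaces a term $\kappa e_u$ with $\kappa\ge0$ by

$$\kappa(\beta_u-\gamma_ua_uw_u). \tag{9}$$

The entry $h_{t,a}$ depends on $\mathbf y^u$ only through such a term. Moreover $\kappa=O(1)$, because by (5) the coefficients of the $e_u$ in $\varepsilon^{2t}\sigma_t$ are nonnegative and $O(\varepsilon^3)$. So the coefficient of $w_u$ becomes $1+O(\varepsilon)$ for $u\le t-2$, and $-1+O(\varepsilon)$ for $u=t-1$. Reduction therefore sets $w_u=1$ for $u\le t-2$, and $w_{t-1}=-1$.

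The last two terms of (6) now vanish, and $e_{t-1}$ becomes $\beta_{t-1}+\gamma_{t-1}a_{t-1}$. For $u\le t-2$, (8) and (9) show that $(e_u+e_{u+1})/(2\gamma_u)$ becomes

$$\frac{\beta_u-\gamma_ua_u+\beta_{u+1}+O(\gamma_{u+1})}{2\gamma_u}=-a_u+O(\varepsilon).$$

Comparing (5) with $\xi_{u+2}=4n(\xi_u-a_u)$ gives $\hat\sigma_t=\xi_t+O(\varepsilon)$. This proves the claim.

*Strictness.* An unpicked $h_{t,a}$ finally reduces to its difference from $h_{t,a_t}$ in (7), evaluated at $w_t=1$ or $w_t=-1$. This value is

$$\tfrac12\varepsilon^{2t}\big[(a_t-\xi_t)^2-(a-\xi_t)^2+O(\varepsilon)\big]\le\tfrac12\varepsilon^{2t}\big[-\tfrac13+O(\varepsilon)\big].$$

By (7) and (8), the gaps of block $t$ end within $O(\varepsilon^2)$ of their negative values in Lemma 5. The gap of $w_t$ is $-2$. There are finitely many selections, so one small $\varepsilon$ makes all of them strict.

Their number is $(|S|\,n^{2r})^{\lambda^2}$, and $|S|\ge(2r/\mathrm e)^{2r}/6^r\ge(r/4)^{2r}$. ∎

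**Proposition 2 (Worst-case instances).** *There is an absolute constant $C$ such that, for all sufficiently large $d$ and all $m>d$, some polytope $\mathcal Y\subset\mathbb R^d$ with at most $m$ facets satisfies*

$$N(\mathcal Y)\ge m^{(2-C\log\log d/\log d)\,d}$$

*for every fixed order.*

*Proof.* If $m<4d$, take a simplex in general position. Proposition 1 gives $N\ge(\Omega(m))^{2d}$, which suffices. Otherwise, apply Lemma 6 with

$$\lambda=\lceil\log_2d\rceil,\qquad r=\Big\lfloor\frac{d-\lambda}{\lambda^2+6\lambda}\Big\rfloor,\qquad n=\Big\lfloor\frac m{4d}\Big\rfloor .$$

Append unused variables to reach dimension $d$. Add the $d+1$ inequalities of a simplex so large that all the selections stay strict. This gives a polytope $P$ with at most $2dn+d+1\le m$ facets.

We have $\lambda^2r=(1-O(1/\lambda))d$. Since $m>d$, we also have $rn/4=\Omega(m/\lambda^2)\ge m^{1-O(\log\log d/\log d)}$. Lemma 1(a) now gives the bound for the standard order.

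To handle all orders, let $\mathbf u(\tau)=(1,\tau,\dots,\tau^{d-1})$. For a small $\eta>0$, let $M$ have columns $\mathbf u(\eta),\mathbf u(2\eta),\dots,\mathbf u(d\eta)$, and put $\mathcal Y=\{\mathbf y:M\mathbf y\in P\}$.

Given an order $j_1,\dots,j_d$, let $\mathbf u_i$ be the divided difference of $\mathbf u$ at $j_1\eta,\dots,j_i\eta$. Then $\mathbf u_1,\dots,\mathbf u_i$ span the same space as columns $j_1,\dots,j_i$ of $M$. By Section 3.1, eliminating $\mathcal Y$ in this order gives the same count as eliminating $P$ in the basis $\mathbf u_1,\dots,\mathbf u_d$. As $\eta\to0$, this basis tends to the standard basis. By Lemma 1(b), one small $\eta$ preserves all the strict selections for all $d!$ orders. ∎

**Corollary 1.** *The largest vertical decomposition of a $d$-polytope with at most $m$ facets has $m^{(2-o(1))d}$ prisms as $d\to\infty$, uniformly in $m>d$. The same holds for arrangements of $m\ge2d$ hyperplanes.*

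*Proof.* A polytope is a cell of the arrangement of its constraints, so Proposition 2 gives both lower bounds. The upper bounds are (4) and the bound $O(4^dm^{2d}/d^{7/2})$ of [4, Theorem 4.6]. ∎

### 5.3 Comparison with One-Sided Splitting

The minimum over one variable is attained at one of its bounds, so the two bounds need not be identified together. Splitting on one side at a time is the idea behind FMplex [8]. We record its effect here for comparison.

**Proposition 3 (One-sided splitting).** *The function $g$ can be obtained by eliminating the $\mathbf y$ variables with at most one case per face of $\mathcal Y$, ending with at most $V(\mathcal Y)$ cases. If $f=\mathbf x^\top\mathbf y$ and $\mathbf 0$ is interior to $\mathcal X$, every case form of $g$ with linear values has at least $V(\mathcal Y)$ cases.*

*Proof.* As in [5], defer the minimum over cases until the end. A case at depth $i$ is a $(d-i)$-face $F$ that projects injectively to the remaining coordinates. Its value is $f$ restricted to $F$, which is affine in the next variable. Its minimum over that variable is therefore attained on an upper or a lower facet of the projection of $F$. Replace $F$ by the corresponding facets of $F$, and merge repeated faces. At depth $d$, only vertices remain.

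In the stated instance, each vertex is the unique minimizer on an open set of $\mathbf x$. So $g$ has $V(\mathcal Y)$ distinct linear pieces. ∎

A simple polytope has at most $2^dV(\mathcal Y)$ nonempty faces. On every simple polytope in general position, one-sided splitting with merging therefore saves a factor $\Omega\big((d!)^2/(\pi^{2d}d^6)\big)$, even when all its intermediate cases are counted. On the instances of Proposition 2, two-sided splitting creates at least $V(\mathcal Y)^{4-o(1)}$ cases.

## 6 Conclusion and Future Work

Explicit two-sided SVE in a fixed order creates superexponentially more cases than there are vertices, on every simple polytope in general position. Its worst case is $m^{(2-o(1))d}$ for every $m>d$. The number of terminal cases can be lowered to the number of vertices, and in general no further.

Two questions remain open. Our count for generic instances uses the same order in every branch, and choosing the next variable separately in each case may reduce it. We also do not know how much of the growth an XADD implementation removes by merging.
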